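# On the Cost of High-Order Kernel Derivatives: A Square-Root Law for Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for approximating kernel derivatives with random Fourier features (RFF) fix the order of differentiation. We ask what the order costs: how small can a feature map, of any form, be if its derivatives up to order $r$ reproduce the corresponding kernel derivatives to relative accuracy $\varepsilon$ on $[0,R]^d$? For every smooth product or radial kernel vanishing at infinity, and for large $R$, the answer is $\mathcal S_r\ln R$, up to constants depending only on $d$ and $\varepsilon$. Here $\mathcal S_r$ is the Shtarkov integral of the monomial tilts of the spectral measure, and reweighted Fourier features attain the bound. For every analytic shift-invariant kernel vanishing at infinity we prove $\mathcal S_r\le r^{d/2+o(1)}$, about the square root of the number of derivatives. For the Gaussian kernel the optimal dimension has order $r^{d/2}\ln(2+R)$ for all $r\ge1$ and $R\ge0$, whereas classical RFF needs order $2^r$ features or more.

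## 1 INTRODUCTION

Hermite learning, gradient learning and score matching lead to objectives of the form

$$\min_{f\in\mathcal H_k}\ \frac1N\sum_{i=1}^N V_i\big(y_i,\{\partial^pf(x_i)\}_{|p|\le r}\big)+\lambda\|f\|_{\mathcal H_k}^2 .$$

Such a problem depends on the kernel $k$ through the derivatives $\partial^{p,q}k(x_i,x_j)$ with $|p|,|q|\le r$. To reduce its cost, one replaces $f$ by $\langle w,\varphi(\cdot)\rangle$ for a feature map $\varphi:\mathbb R^d\to\mathbb R^m$, most often the RFF map [1]. This replaces $\partial^{p,q}k(x,y)$ by $\langle\partial^p\varphi(x),\partial^q\varphi(y)\rangle$, so a single map has to be accurate for all orders at once.

The following is known.

- For kernel values, the uniform error of RFF on a set of diameter $R$ is $O(\sqrt{\ln R/m})$ [2].
- Szabó and Sriperumbudur [3] obtained this rate for $\partial^{p,q}k$ under a Bernstein condition. They verified the condition for the spectral densities $e^{-\omega^{2\ell}}$ when $p+q\le2\ell$. Chamakh, Gobet and Szabó [4] reached every fixed order under an Orlicz condition. These two papers are the closest to ours.
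- Gauss–Hermite features converge exponentially on a fixed interval for the first two derivatives of the Gaussian kernel [5]. Simultaneous approximation in many Sobolev norms is proved in [6], for target functions with fitted coefficients rather than for the kernel.
- For kernel values, lower bounds on arbitrary feature maps follow from Alon's theorem on perturbed identity matrices [7]; see for instance [8].

To our knowledge, the optimal dependence on the order has not been determined for any kernel. There are about $r^d$ distinct derivatives to approximate, while classical RFF needs at least order $2^r$ features for the Gaussian kernel (Section 3). Neither figure is the true cost.

Our **contribution** is to determine this cost, over all feature maps, for every smooth product or radial kernel vanishing at infinity. It is $r^{d/2}$ for the Gaussian kernel and $\ln^dr$ for the sinc kernel. With no product or radial structure, analyticity still gives the upper bound $r^{d/2+o(1)}$. For the Gaussian kernel this is exponentially smaller than any bound that can hold for the estimator of [2, 3, 4].

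Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them.

## 2 PROBLEM FORMULATION

**Notations:** For $s\in\mathbb N^d$, let $|s|=\sum_is_i$ and $\omega^s=\prod_i\omega_i^{s_i}$. Put $I_r=\{s\in\mathbb N^d:|s|\le r\}$, and let $e_i$ be the $i$-th unit vector. The operator $\partial^{p,q}$ applies $\partial^p$ to the first argument and $\partial^q$ to the second. Positive constants $c_d,C_d$ depend only on $d$ and may change between occurrences. We write $\asymp$ for equality up to constant factors.

Let

$$k(x,y)=\tilde k(x-y)=\int\cos\langle\omega,x-y\rangle\,\mathrm d\Lambda(\omega),$$

where $\Lambda$ is a symmetric probability measure on $\mathbb R^d$. We assume throughout that

$$\tilde k(z)\to0\ \text{ as }\|z\|_2\to\infty,\qquad\int\|\omega\|_2^{2r+1}\,\mathrm d\Lambda(\omega)<\infty. \tag{A}$$

The kernel is a *product* kernel if $\Lambda$ is a product measure, and *radial* if $\Lambda$ is rotation invariant. For $d=1$, every kernel is a product kernel.

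By (A), the marginals of $\Lambda$ have no atoms. Hence

$$\mu_s:=\int|\omega^s|\,\mathrm d\Lambda(\omega)>0 .$$

This is the natural size of a kernel derivative: $\sup|\partial^{p,q}k|\le\mu_{p+q}$, with equality on the diagonal when all entries of $p+q$ are even.

We call $\varphi\in C^r(\mathbb R^d,\mathbb R^m)$ **$(r,R,\varepsilon)$-accurate** if

$$\big|\partial^{p,q}k(x,y)-\langle\partial^p\varphi(x),\partial^q\varphi(y)\rangle\big|\le\varepsilon\,\mu_{p+q}\qquad\text{for all }p,q\in I_r,\ x,y\in[0,R]^d. \tag{1}$$

Our **goal** is to find $m^*(r,R,\varepsilon)$, the least dimension $m$ of such a map.

A *Fourier map* with frequencies $\omega_j$ and weights $w_j\ge0$ is

$$\varphi(x)=\big(\sqrt{w_j}\cos\langle\omega_j,x\rangle,\ \sqrt{w_j}\sin\langle\omega_j,x\rangle\big)_{j=1}^n\in\mathbb R^{2n}.$$

Classical RFF draws the $\omega_j$ independently from $\Lambda$ and takes $w_j=1/n$. Write $\hat k(z)=\sum_jw_j\cos\langle\omega_j,z\rangle$. For a Fourier map, (1) reads

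$$|\partial^s\hat k(z)-\partial^s\tilde k(z)|\le\varepsilon\mu_s\qquad\text{for all }s\in I_{2r},\ z\in[-R,R]^d. \tag{2}$$

Each derivative defines a probability density $f_s(\omega)=|\omega^s|/\mu_s$ with respect to $\Lambda$. We use two measures of the size of this family. The first is its Shtarkov integral [9], also called its total sensitivity [10]:

$$\mathcal S_r=\int F\,\mathrm d\Lambda,\qquad F=\max_{s\in I_{2r}}f_s\ge1 .$$

The second is built from the Bhattacharyya coefficients

$$\rho(p,q)=\int\sqrt{f_{2p}f_{2q}}\,\mathrm d\Lambda=\frac{\mu_{p+q}}{\sqrt{\mu_{2p}\mu_{2q}}}\in(0,1].$$

For a probability vector $\pi$ on $I_r$, call $\sum_{p,q}\pi_p\pi_q\rho(p,q)$ its *energy*. Let $\mathcal C_r$ be the reciprocal of the least energy. In information theory, $\ln\mathcal C_r$ is known as a cutoff rate. Since $\rho(p,p)=1$, we have $1\le\mathcal C_r\le|I_r|\le(r+1)^d$.

Two further parameters enter only through logarithms and the admissible range of $R$. Let $L=\int\|\omega\|_1F\,\mathrm d\Lambda$. Choose $T\ge1$ such that

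$$|\partial^s\tilde k(z)|\le\varepsilon\mu_s\qquad\text{whenever }s\in I_{2r},\ \|z\|_\infty\ge T. \tag{3}$$

Such a $T$ exists by (A) and induction on $|s|$. Indeed, by Taylor's formula, a function that vanishes at infinity and has bounded second derivatives has a gradient that vanishes at infinity.

## 3 MAIN RESULTS

**Theorem 1 (Optimal dimension for kernel derivatives).** *Assume (A) and let $0<\varepsilon\le1/40$.*

*(a) Let $R\ge0$ and $\delta\in(0,1)$. Draw $\omega_1,\dots,\omega_n$ independently from $F\,\mathrm d\Lambda/\mathcal S_r$, and set $w_j=\mathcal S_r/(nF(\omega_j))$. The resulting Fourier map is $(r,R,\varepsilon)$-accurate with probability at least $1-\delta$, provided that*

$$n\ge\frac{9\,\mathcal S_r}{\varepsilon^2}\left[d\ln\Big((2r+1)\Big(1+\frac{6RL}{\varepsilon\delta}\Big)\Big)+\ln\frac4\delta\right].$$

*(b) If $R\ge\max\{\varepsilon^{-4},\ 4(r+1)^2T^2,\ 8(2r+1)(1+12L/\varepsilon)\}$, then*

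$$2^{-12}\,\mathcal C_r\,\frac{d\ln R}{\varepsilon^2\ln(1/\varepsilon)}\ \le\ m^*(r,R,\varepsilon)\ \le\ 38\,\mathcal S_r\,\frac{d\ln R}{\varepsilon^2}.$$

*(c) If $k$ is a product or radial kernel, then $\mathcal C_r\le\mathcal S_r\le C_d\,\mathcal C_r$. Hence, in the range of (b),*

$$m^*(r,R,\varepsilon)\asymp\mathcal S_r\ln R,$$

*with constants depending only on $d$ and $\varepsilon$.*

**Theorem 2 (Square-root law).** *Let $0<\varepsilon\le1/40$ and $R\ge0$.*

*(a) Let $\tilde k$ be real-analytic and vanish at infinity. There is a constant $C_k$, depending only on the kernel, such that for all $r\ge2$,*

$$\mathcal S_r\le C_k\,(r\ln^3r)^{d/2},\qquad m^*(r,R,\varepsilon)\le C_k\,\frac{(r\ln^3r)^{d/2}}{\varepsilon^2}\,\ln\frac{r(2+R)}\varepsilon .$$

*(b) For the Gaussian kernel $\tilde k(z)=e^{-\|z\|_2^2/2}$ and all $r\ge0$,*

$$c_d\,(r+1)^{d/2}\ln(2+R)\ \le\ m^*(r,R,\varepsilon)\ \le\ C_d\,\frac{(r+\ln(1/\varepsilon))^{d/2}}{\varepsilon^2}\,\ln\frac{2+R}\varepsilon .$$

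**Remarks.**

- **Examples:** For $r\ge2$, with constants depending only on $d$ and $\alpha$:

  | Spectral measure | Order of $\mathcal S_r$ and $\mathcal C_r$ |
  |---|---|
  | Uniform on $[-1,1]^d$ (sinc kernel) | $\ln^dr$ |
  | Uniform on the unit sphere, $d\ge2$ | $r^{(d-1)/2}$ |
  | Density $\propto\exp(-c\sum_i\lvert\omega_i\rvert^\alpha)$, $\alpha>0$ | $r^{d/2}$ |
  | Product measure, each $\ln\lvert\omega_i\rvert$ standard normal | $r^d$ |

  The third row contains the kernels with spectral density $e^{-\omega^{2\ell}}$ from [3], and the optimal exponent does not depend on $\ell$. The last kernel is $C^\infty$, so smoothness alone does not give the square-root law.

- **Classical RFF is exponentially worse:** Suppose that classical RFF with $n$ frequencies is $(r,0,\frac12)$-accurate with probability at least $\frac12$. Then
  $$n\ge\tfrac18\max_{p\in I_r}\mu_{2p}/\mu_p^2. \tag{4}$$
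  For the Gaussian kernel the right side is at least a constant times $2^r$. On a fixed domain, $m$ classical features therefore reach order $O(\ln m)$, while $m$ optimal features reach order $m^{2/d}$. For *every* kernel on the line satisfying (A), inequality (4) gives $n\ge4^{\mathcal S_r/9}/32$. Undersampling of high frequencies also limits RFF in spectral approximation [11].

- **Scope:** The lower bounds also hold for approximations $\langle\varphi(x),\tilde\varphi(y)\rangle$ with two different maps, and hence for signed quadrature rules. They use the fact that (1) measures each derivative against its own size, including when $p\ne q$. The factor $\ln(1/\varepsilon)$ in Theorem 1(b) is the one in Alon's bound and is present already at $r=0$. We do not claim that $\mathcal C_r\asymp\mathcal S_r$ for kernels that are neither product nor radial.

- **Difficulty:** Theorem 1(a) applies the sensitivity sampling of Langberg and Schulman [10]. The work lies in proving its optimality and in estimating $\mathcal S_r$. Alon's theorem, applied to all the vectors $\partial^p\varphi(x)$ together, gives only a logarithm of their number. We need a full factor $\ln R$ for *each* group of derivatives, and we obtain it from a direct-sum version of his polynomial argument (Lemma 1).

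  The greedy sequence in Lemma 2 is modelled on the cooling schedules of Štefankovič, Vempala and Vigoda [12], who proved a square-root bound for one-parameter partition functions. The exponent $d/2$ in Theorem 2(a) has the same origin as in the approximation of convex bodies by polytopes [13, 14], and our proof adapts that idea.

## 4 PROOFS

The **proof of Theorem 1** has four steps.

1. We analyse the sampling scheme.
2. We prove a rank inequality and deduce the lower bound.
3. We split a one-parameter family of tilts into blocks.
4. We use the blocks to compare $\mathcal S_r$ with $\mathcal C_r$.

**Step 1.** Fix $s\in I_{2r}$ and $z$. Then $\partial^s\hat k(z)/\mu_s$ is the average of the independent variables

$$Y_j=\frac{\mathcal S_r\,\omega_j^s}{\mu_sF(\omega_j)}\cos^{(|s|)}\langle\omega_j,z\rangle ,$$

whose mean is $\partial^s\tilde k(z)/\mu_s$. They satisfy

$$|Y_j|\le\mathcal S_r,\qquad\mathbb EY_j^2\le\mathcal S_r\int\frac{f_s^2}F\,\mathrm d\Lambda\le\mathcal S_r .$$

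By Bernstein's inequality, the average deviates from its mean by more than $\varepsilon/2$ with probability at most

$$2\exp\Big(-\frac{n\varepsilon^2}{8\mathcal S_r(1+\varepsilon/3)}\Big)\le2\exp\Big(-\frac{n\varepsilon^2}{9\mathcal S_r}\Big).$$

Every function $\partial^s(\hat k-\tilde k)/\mu_s$ is Lipschitz for $\|\cdot\|_\infty$, with constant at most $L+\frac{\mathcal S_r}n\sum_j\|\omega_j\|_1$. The second term has mean $L$. By Markov's inequality, the constant is at most $3L/\delta$ with probability at least $1-\delta/2$.

Cover $[-R,R]^d$ by a net of radius $h=\varepsilon\delta/(6L)$ with at most $(1+R/h)^d$ points. A union bound over the net and the at most $(2r+1)^d$ indices $s$ gives (2), which proves (a).

For $\delta=\frac12$ and $R$ as in (b), the bracket in (a) is at most $2d\ln R$. Thus $m^*\le2\lceil18\,\mathcal S_r\,d\,\varepsilon^{-2}\ln R\rceil$, which gives the upper bound in (b).

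**Step 2.** The case $B=1$ of the next lemma is Alon's bound [7].

**Lemma 1.** *Let $u_{a,i},v_{a,i}\in\mathbb R^m$ for $1\le a\le B$ and $1\le i\le N$, and let $0<\eta\le\frac1{10}$. Suppose that*

$$\big|\langle u_{a,i},v_{b,j}\rangle-\mathbf 1\{a=b,\,i=j\}\big|\le\eta_{ab},\qquad\sum_b\eta_{ab}\le\eta$$

*for all indices. Put $\kappa=\lfloor\ln N/(2\ln(2/\eta))\rfloor$. Then*

$$m\ge B\max\Big\{1,\frac{\kappa}{8\eta^2}\Big\}.$$

*Proof.* The matrix $(\langle u_{a,1},v_{b,1}\rangle)_{a,b}$ is strictly diagonally dominant, so $m\ge B$.

Now let $\kappa\ge1$ and $D=\kappa B$. For $\mathbf i,\mathbf j\in\{1,\dots,N\}^B$, define

$$y_{\mathbf j}=\sum_{b=1}^Bv_{b,j_b},\qquad M_{\mathbf i,\mathbf j}=\prod_{a=1}^B\langle u_{a,i_a},y_{\mathbf j}\rangle^\kappa .$$

Each row of $M$ lists the values, at the points $y_{\mathbf j}$, of a homogeneous polynomial of degree $D$ in $m$ variables. Therefore

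$$\operatorname{rank}M\le\binom{m+D-1}D\le\big(e(1+m/D)\big)^D. \tag{5}$$

The hypothesis gives $|\langle u_{a,i},y_{\mathbf j}\rangle-\mathbf 1\{i=j_a\}|\le\eta$. Hence $\operatorname{tr}M\ge N^B(1-\eta)^D$ and

$$\|M\|_F^2\le N^B\big((1+\eta)^{2\kappa}+N\eta^{2\kappa}\big)^B\le N^B\big(2N\eta^{2\kappa}\big)^B.$$

The last step uses $N\eta^{2\kappa}\ge2^{2\kappa}$, which follows from the definition of $\kappa$. Every real square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$. As $B\le D$, we get

$$\operatorname{rank}M\ge2^{-B}\Big(\frac{1-\eta}\eta\Big)^{2D}\ge\Big(\frac{(1-\eta)^2}{2\eta^2}\Big)^D .$$

Comparison with (5) yields

$$\frac mD\ge\frac{(1-\eta)^2}{2e\eta^2}-1\ge\frac1{8\eta^2}.\qquad\square$$

Next we select the derivatives to which the lemma is applied. We claim that for each $\tau\in(0,1]$ there are $p_1,\dots,p_B\in I_r$ with

$$\frac{\tau\,\mathcal C_r}4\le B\le\mathcal C_r,\qquad\sum_{b\ne a}\rho(p_a,p_b)\le\tau\quad\text{for all }a. \tag{6}$$

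To see this, draw $\nu=\lceil\tau\mathcal C_r/2\rceil\le\mathcal C_r$ indices independently from a distribution of least energy. For each draw, the sum of its coefficients $\rho$ with the other draws has mean $(\nu-1)/\mathcal C_r\le\tau/2$. That sum is therefore at most $\tau$ with probability at least $\frac12$. In some outcome this holds for at least $\nu/2$ draws, and we keep those.

Let $\varphi$ be $(r,R,\varepsilon)$-accurate, with $R$ as in (b). Apply (6) with $\tau=1$, and put

$$N=\Big\lfloor\frac R{(r+1)T}\Big\rfloor^d\ge R^{d/2}.$$

Since $BN\le(R/T)^d$, we can choose distinct points $x_{a,i}$ in $T\mathbb Z^d\cap[0,R]^d$. Set

$$u_{a,i}=v_{a,i}=\partial^{p_a}\varphi(x_{a,i})/\sqrt{\mu_{2p_a}} . \tag{7}$$

(For two different maps, define $v_{a,i}$ from the second map.) We have $\partial^{p,p}k(x,x)=\mu_{2p}$. So (1) and (3) show that Lemma 1 applies with $\eta_{ab}=2\varepsilon\rho(p_a,p_b)$ and $\eta=4\varepsilon$.

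Because $R\ge\varepsilon^{-4}$,

$$\kappa\ge\Big\lfloor\frac{d\ln R}{4\ln(1/\varepsilon)}\Big\rfloor\ge\frac{d\ln R}{8\ln(1/\varepsilon)} .$$

The lemma gives $m\ge\frac{\mathcal C_r}4\cdot\frac\kappa{128\varepsilon^2}$, which is the lower bound in (b).

**Step 3.** In this step, $\mu_t$, $f_t$ and $\rho$ refer to a probability measure on $(0,\infty)$ with finite moment of order $2r$. By Hölder's inequality, $\psi(t)=\ln\mu_t$ is convex.

Put $n_0=0$. Let $n_{a+1}$ be the least integer $n\in(n_a,r]$ with $\rho(n_a,n)\le\frac12$, and stop when there is none. Call $n_0<\dots<n_A$ the *knots*. They split $\{0,\dots,2r\}$ into blocks

$$J_a=\{2n_a,\dots,2n_{a+1}-1\}\quad(a<A),\qquad J_A=\{2n_A,\dots,2r\}.$$

**Lemma 2.** *(i) If $p\le q\le t$, then $\rho(p,t)\le\rho(p,q)\rho(q,t)$. In particular, $\rho(n_a,n_b)\le2^{-|a-b|}$.*

*(ii) For each $a$, the integral of $\max_{s\in J_a}f_s$ is at most $9$.*

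*Proof.* (i) The inequality is equivalent to $\psi(p+t)+\psi(2q)\le\psi(p+q)+\psi(q+t)$. The two arguments on the left lie between those on the right and have the same sum, so this follows from convexity.

(ii) Let $p=n_a$. Let $q=n_{a+1}-1$ if $a<A$, and $q=r$ otherwise. Then $\rho(p,q)>\frac12$.

Suppose that $p<q$, and let $\Delta$ be the chord of $\psi$ over $[2p,2q]$ minus $\psi$. This function is concave and vanishes at the endpoints. At the midpoint it equals $-\ln\rho(p,q)<\ln2$. Hence $\Delta\le2\ln2$ on the whole interval. For $s=(1-\theta)2p+\theta\,2q$ with $\theta\in[0,1]$, we obtain

$$f_s=e^{\Delta(s)}f_{2p}^{1-\theta}f_{2q}^\theta\le4(f_{2p}+f_{2q}).$$

The same bound is trivial if $p=q$. The block contains at most one further index, $2q+1$, which contributes at most $1$ to the integral. $\square$

**Step 4.** For a probability vector $\pi$, let $g=\sum_p\pi_p\sqrt{f_{2p}}$. The energy of $\pi$ equals $\int g^2\,\mathrm d\Lambda$, and

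$$1\le\int g\sqrt F\,\mathrm d\Lambda\le\Big(\mathcal S_r\int g^2\,\mathrm d\Lambda\Big)^{1/2}.$$

Thus $\mathcal C_r\le\mathcal S_r$ for every kernel.

*Product kernels.* Construct knots for the law of each $|\omega_i|$. Let $P$ be the set of $p\in I_r$ such that every $p_i$ is a knot of coordinate $i$. Each $s\in I_{2r}$ lies in a product of blocks whose lower corner is $2p$ for some $p\in P$. Both $f_s$ and $\rho$ factor over the coordinates.

Lemma 2(ii) now gives $\mathcal S_r\le9^d|P|$. By Lemma 2(i), the uniform distribution on $P$ has energy at most $3^d/|P|$. Therefore

$$3^{-d}|P|\le\mathcal C_r\le\mathcal S_r\le9^d|P|. \tag{8}$$

We record the knots of the density $\propto e^{-c|\omega|^\alpha}$ on the line. Up to an affine function, $\psi(t)=\ln\Gamma((t+1)/\alpha)$. Hence

$$\psi''(t)=\sum_{j\ge0}(t+1+\alpha j)^{-2}\asymp\frac1{t+1}.$$

For $p<q$ it follows that

$$-\ln\rho(p,q)=\frac12\int_{2p}^{2q}\min(t-2p,\,2q-t)\,\psi''(t)\,\mathrm dt\asymp\frac{(q-p)^2}{q+1}.$$

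Here the lower estimate uses $t\le2q$, and the upper one uses that $(t-2p)/(t+1)$ increases in $t$. Consequently $n_{a+1}-n_a\asymp\sqrt{n_{a+1}}$, that is, $\sqrt{n_{a+1}}-\sqrt{n_a}\asymp1$. So, with constants depending only on $\alpha$,

$$\#\{\text{knots in }[0,t]\}\asymp\sqrt{t+1}\qquad(0\le t\le r). \tag{9}$$

*Radial kernels, $d\ge2$.* The direction $\theta=\omega/\|\omega\|_2$ is uniform on the sphere and independent of $\|\omega\|_2$. Hence

$$f_s(\omega)=f^{\rm rad}_{|s|}(\|\omega\|_2)\,h_s(\theta),\qquad\rho(p,q)=\rho^{\rm rad}(|p|,|q|)\,\rho^{\rm ang}(p,q),$$

where $h_s=|\theta^s|/\mathbb E|\theta^s|$ and $\rho^{\rm ang}(p,q)=\mathbb E\sqrt{h_{2p}h_{2q}}$. The matrix $\rho^{\rm ang}$ is positive semidefinite.

For $|s|=t\ge1$,

$$\max_\theta|\theta^s|=\prod_i\Big(\frac{s_i}t\Big)^{s_i/2},\qquad\mathbb E|\theta^s|=\frac{\Gamma(\frac d2)\prod_i\Gamma(\frac{s_i+1}2)}{\pi^{d/2}\,\Gamma(\frac{t+d}2)} .$$

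Stirling's formula gives $\Gamma(\frac{j+1}2)\asymp(\frac j{2e})^{j/2}$ for $j\ge0$, with $0^0=1$. It also gives $\Gamma(\frac{t+d}2)\asymp(t+1)^{(d-1)/2}(\frac t{2e})^{t/2}$. Therefore $h_s\le C_d(|s|+1)^{(d-1)/2}$.

Construct the knots of the law of $\|\omega\|_2$. Put $t_a=n_{a+1}$ for $a<A$ and $t_A=r$. Define

$$\gamma_a=(t_a+1)^{(d-1)/2},\qquad W=\sum_{a=0}^A\gamma_a .$$

The indices in $J_a$ are at most $2t_a$, so Lemma 2(ii) yields $\mathcal S_r\le C_dW$.

For the reverse bound, define a distribution $\pi^a$ on $\{p:|p|=t_a\}$ as follows. Choose $p_1,\dots,p_{d-1}$ independently and uniformly among the knots of the one-dimensional Gaussian in $[0,t_a/d]$, and let $p_d$ be the remainder.

When $|p|=|q|$, the number $\rho^{\rm ang}(p,q)$ equals the coefficient $\rho(p,q)$ of the standard Gaussian measure, which is both radial and product. Bound its last factor by $1$. Then Lemma 2(i) and (9) show that the $\rho^{\rm ang}$-energy of $\pi^a$ is at most $C_d/\gamma_a$. By Cauchy–Schwarz,

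$$\sum_{p,q}\pi^a_p\pi^b_q\,\rho^{\rm ang}(p,q)\le\frac{C_d}{\sqrt{\gamma_a\gamma_b}} .$$

Lemma 2(i) also gives $\rho^{\rm rad}(t_a,t_b)\le2^{1-|a-b|}$. The mixture $W^{-1}\sum_a\gamma_a\pi^a$ thus has energy at most

$$\frac{C_d}{W^2}\sum_{a,b}2^{1-|a-b|}\sqrt{\gamma_a\gamma_b}\le\frac{6C_d}W .$$

We conclude that

$$c_dW\le\mathcal C_r\le\mathcal S_r\le C_dW. \tag{10}$$

This completes the proof of Theorem 1. $\square$

The **proof of Theorem 2(a)** rests on the following inequality, which needs only finite moments up to order $4r$. For $r\ge1$, let

$$V=\ln\Big(2d(2r+1)^d\max_{s,s'\in I_{4r}}\frac{\mu_s}{\mu_{s'}}\Big).$$

Then

$$\mathcal S_r\le1+e^{d/4}\Big(1+\lceil3\sqrt V\rceil\log_2(4r)\Big)^d. \tag{11}$$

To prove it, put $x_i=\ln|\omega_i|$, which is finite almost everywhere. Let $s(\omega)$ be the lexicographically first index in $I_{2r}$ with $f_{s(\omega)}(\omega)=F(\omega)$. Call $\omega$ *bad* if $s_i(\omega)|x_i|>V$ for some $i$.

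We have $\mathbf 1\{s_i|x_i|>V\}\le e^{-V}(|\omega_i|^{s_i}+|\omega_i|^{-s_i})$. Hence

$$\int_{\rm bad}F\,\mathrm d\Lambda\le e^{-V}\sum_{s\in I_{2r}}\sum_{i=1}^d\frac{\mu_{s+s_ie_i}+\mu_{s-s_ie_i}}{\mu_s}\le1 .$$

We give each remaining $\omega$ one label per coordinate. Write $s=s(\omega)$. If $s_i=0$, the label is a special symbol. Otherwise it is the pair $(j,\lfloor\zeta_i\rfloor)$, where

$$j=\lfloor\log_2s_i\rfloor,\qquad\zeta_i=\frac{\sqrt V}{2^j}\,s_i+\frac{2^j}{\sqrt V}\,x_i\in[0,3\sqrt V).$$

Each coordinate has at most $1+\lceil3\sqrt V\rceil\log_2(4r)$ possible labels.

Suppose that $\omega$ and $\omega'$ have the same labels, and use primes for the quantities attached to $\omega'$. The inequality $ab\le(a+b)^2/4$ gives $(s_i-s_i')(x_i-x_i')\le\frac14$ for every $i$. Since $f_s(\omega')\le f_{s'}(\omega')$,

$$\ln\frac{f_s(\omega)}{f_{s'}(\omega)}=\ln\frac{f_s(\omega')}{f_{s'}(\omega')}+\langle s-s',x-x'\rangle\le\frac d4 .$$

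So $F\le e^{d/4}f_{s'}$ on the whole class of $\omega'$. Each class therefore contributes at most $e^{d/4}$ to $\mathcal S_r$, which proves (11).

Now let $\tilde k$ be analytic. Cauchy's estimates give $\mu_{4re_i}=|\partial_i^{4r}\tilde k(0)|\le C_k^{4r}(4r)!$. For $s\in I_{4r}$ we have $\mu_s\le1+\sum_i\mu_{4re_i}$.

For a lower bound, choose $c\in(0,1]$ with $\Lambda(\min_i|\omega_i|\ge c)\ge c$. Then $\mu_s\ge c^{4r+1}$. Thus $V\le C_k\,r\ln r$ for $r\ge2$, and (11) gives the bound on $\mathcal S_r$.

Finally, by log-convexity of the moments,

$$L\le\sum_{s\in I_{2r}}\sum_i\frac{\mu_{s+e_i}}{\mu_s}\le\sum_{s\in I_{2r}}\sum_i\Big(\frac{\mu_{s+re_i}}{\mu_s}\Big)^{1/r}\le d(2r+1)^de^{V/r}\le r^{C_k}.$$

Theorem 1(a) now gives the bound on $m^*$. $\square$

The **proof of Theorem 2(b)** uses shifted lattices of frequencies, which avoid a union bound over the derivatives. In one dimension, let

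$$\chi_s(t)=\frac{t^se^{-t^2/2}}{\sqrt{2\pi}\,\mu_s},\qquad\hat\chi_s(z)=\int\chi_s(t)e^{\mathrm itz}\,\mathrm dt .$$

Then $\int|\chi_s|=1$ and $\chi_s''=[(s/t-t)^2-(s/t^2+1)]\chi_s$.

Recall that $\mu_{s+2}=(s+1)\mu_s$. For $s\ge2$, it follows that each of the two terms in the bracket has integral $\frac{2s-1}{s-1}\le3$ against $|\chi_s|$. For $s=0$ and $s=1$ the bracket is $t^2-1$ and $t^2-3$, respectively. In all cases $\int|\chi_s''|\le6$, so

$$|\hat\chi_s(z)|\le\min(1,6/z^2)\qquad\text{for every }s. \tag{12}$$

Fourier inversion then gives $|\chi_s|\le2$. On $(0,\infty)$ we have $(\ln\chi_s)''\le-1$, and the maximum of $\chi_s$ on $[0,\infty)$ is at $\sqrt s$. Hence

$$|\chi_s(t)|\le2e^{-(|t|-\sqrt s)^2/2}. \tag{13}$$

In dimension $d$, let $\chi_s(\omega)=\prod_i\chi_{s_i}(\omega_i)$. Then $\partial^s\tilde k/\mu_s=\mathrm i^{|s|}\hat\chi_s$.

*Upper bound.* Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1)^d$. Poisson summation gives

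$$\frac1n\sum_{j=1}^n\sum_{\omega\in\xi_j+\mathbb Z^d}\chi_s(\omega)e^{\mathrm i\langle\omega,z\rangle}-\hat\chi_s(z)=\sum_{\ell\in\mathbb Z^d\setminus\{0\}}\beta_\ell\,\hat\chi_s(z-2\pi\ell), \tag{14}$$

where $\beta_\ell=\frac1n\sum_je^{2\pi\mathrm i\langle\ell,\xi_j\rangle}$. These coefficients do not depend on $s$.

Let $z\in[-R,R]^d$ and $H=\lceil R+d\,3^d/\varepsilon\rceil$. By (12), in each coordinate

$$\sum_{\ell_i\in\mathbb Z}|\hat\chi_{s_i}(z_i-2\pi\ell_i)|\le3 .$$

If $|\ell_i|>H$, then $|z_i-2\pi\ell_i|\ge5|\ell_i|$, so these indices contribute at most $1/H$ to this sum. The terms of (14) with $\|\ell\|_\infty>H$ therefore total at most $d\,3^{d-1}/H\le\varepsilon/3$.

Take $n=\lceil C_d\,\varepsilon^{-2}\ln H\rceil$. By Hoeffding's inequality and a union bound, with positive probability $|\beta_\ell|\le3^{-d-1}\varepsilon$ for all $0<\|\ell\|_\infty\le H$. Fix such shifts. Then (14) is at most $2\varepsilon/3$ in modulus, for all $s\in\mathbb N^d$ simultaneously.

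Keep only the frequencies with

$$\|\omega\|_\infty\le\Omega:=\sqrt{2r}+C_d\sqrt{\ln(1/\varepsilon)} .$$

By (13), this changes the left side of (14) by at most $\varepsilon/3$ for every $s\in I_{2r}$. Give each retained frequency the weight $n^{-1}(2\pi)^{-d/2}e^{-\|\omega\|_2^2/2}$. Multiplying by $\mathrm i^{|s|}$ and taking real parts yields (2). The dimension is at most $2n(2\Omega+1)^d$, as required.

*Lower bound.* Since $m^*$ is non-increasing in $\varepsilon$, we may take $\varepsilon=1/40$. By (12), condition (3) holds with $T=16$ for every $r$.

Apply (6) with $\tau=1/40$. By (8) and (9), $B\ge c_d(r+1)^{d/2}$. Let $x_1,\dots,x_N$ be the points of $16\mathbb Z^d\cap[0,R]^d$, so that $N=(\lfloor R/16\rfloor+1)^d$. Use the vectors (7) with $x_{a,i}=x_i$ for all $a$.

Lemma 1 applies with $\eta_{aa}=2\varepsilon$, with $\eta_{ab}=2\rho(p_a,p_b)$ for $a\ne b$, and with $\eta=\frac1{10}$. It gives

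$$m\ge B\max\Big\{1,\Big\lfloor\frac{\ln N}{2\ln20}\Big\rfloor\Big\}\ge c_d(r+1)^{d/2}\ln(2+R).\qquad\square$$

The **proofs of the remarks** are as follows.

- *Examples.* Suppose that the coordinates are independent and identically distributed, with $K(t)$ knots in $[0,t]$. Then $K(r/d)^d\le|P|\le K(r)^d$, so by (8) it suffices to count knots.

  For the uniform law, $\mu_t=1/(t+1)$ and $\rho(p,q)=2\sqrt y/(1+y)$ with $y=\frac{2q+1}{2p+1}$. The knots thus grow geometrically, and $K(t)\asymp\ln(t+2)$. The third row follows from (9). For the log-normal law, $\rho(p,q)=e^{-(p-q)^2/2}$, so the knots are the even integers.

  For the sphere, $\rho^{\rm rad}\equiv1$. There is one knot, and (10) holds with $W=(r+1)^{(d-1)/2}$.

- *Classical RFF.* Condition (1) with $q=p$ and $x=y=0$ forces $X=\frac1n\sum_jf_{2p}(\omega_j)\ge\frac12$. By subadditivity of the square root,
  $$2^{-3/2}\le\mathbb E\sqrt X\le\sqrt n\int\sqrt{f_{2p}}\,\mathrm d\Lambda=\sqrt n\,\rho(0,p).$$
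  This is (4). For the Gaussian kernel and $p=re_1$,
  $$\frac{\mu_{2p}}{\mu_p^2}=\frac{\sqrt\pi\,\Gamma(r+\frac12)}{\Gamma(\frac{r+1}2)^2}\asymp2^r .$$
  For $d=1$, Lemma 2 gives $\rho(0,n_A)\le2^{-A}$ and $\mathcal S_r\le9(A+1)$. Hence $n\ge4^A/8\ge4^{\mathcal S_r/9}/32$. $\square$
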